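\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{mclaim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\num}{\operatorname{num}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Analysis of Bid Shading\\ in the Monopolistic Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lavi, Sattath and Zohar proposed the monopolistic auction as a fee mechanism for Bitcoin. Their main theorem states that if the values of $n$ users are i.i.d.\ from a distribution with finite support, then the largest fraction of the fee that a user can save by changing her single bid tends to zero in expectation. We give a short proof, whose only probabilistic estimate is the variance of a binomial variable. The idea is to add up the possible savings of all users and read the sum as the revenue gap between the monopolistic auction and a truthful one. Combined with the Dvoretzky--Kiefer--Wolfowitz inequality, the same idea gives the rates they conjectured, again for i.i.d.\ positive values and single bids: (i) the expected largest saving is $O(1/\sqrt n)$ for every bounded distribution, and (ii) the expected saving of a given user is at most $10/\sqrt n$ for every distribution.
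\end{abstract}

\section{Introduction}

A Bitcoin miner sells space in a block to users who bid for it. In the \emph{monopolistic auction}, the miner posts the single price that earns the most from the submitted bids and accepts every transaction that bids at least this price. Lavi, Sattath and Zohar~\cite{LSZ} proposed this rule as a replacement for Bitcoin's pay-your-bid auction. It is not truthful, since a winner who lowers her bid may pull the price down with it. The fraction of the fee that she can save in this way is her \emph{discount ratio}. The main theorem of~\cite{LSZ} says that, for i.i.d.\ values with finite support, even the largest discount ratio among the $n$ users vanishes in expectation as $n$ grows.

The earlier proofs of this theorem and of its extensions argue that a large discount requires two distant prices to earn almost the same revenue, and then show that such near-ties are unlikely. This takes an anti-concentration estimate. In~\cite{LSZ} the estimate comes from Stirling's formula and an analysis of the trinomial distribution. It is combined with a Chernoff bound, a union bound over pairs of prices, and three structural properties that rest on a chain of auxiliary claims.

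We give a proof that does not look at near-ties at all. Each user has a \emph{strategic price}, the lowest bid with which she wins. Consider the auction that keeps the same winners but charges each of them her strategic price. The revenue it gives up is exactly the sum of the users' possible savings. On the other hand, a user's strategic price is independent of her value and is a nearly optimal price for the other bids. This auction therefore gives up only $O(\sqrt n)$ in expectation. Finally, users with equal values have equal discounts, so the largest discount appears in the sum about linearly many times. It must then be $O(1/\sqrt n)$ in expectation. Section~\ref{sec:proof} contains the complete argument.

The bound on the total savings does not need a finite support. Section~\ref{sec:general} uses it, and a variant of it, to prove the $O(1/\sqrt n)$ rates of items 1 and 2 of Conjecture~1 in~\cite{LSZ}. These concern the average discount for arbitrary distributions and the maximal discount for bounded ones. Throughout, values are i.i.d.\ and positive, there is one block, and each user submits one bid.

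\vspace{2mm}
\noindent
{\bf Previous Work on the Discount Ratio.}
Yao~\cite{Yao} showed that the maximal discount vanishes for bounded distributions and that the average discount vanishes for all distributions. He remarks that his method yields a polynomial rate, with an unspecified exponent, in the bounded case and under a tail condition. His proof cuts the support into intervals and shows that the best revenues in separated intervals are rarely close. Deng, Lavi, Lin, Qi, Wang and Yan~\cite{Deng} study a worst-case discount which, for one deviating bid, plays the role of $\Delta_n^{GT}$ below. For supports in an interval $[1,h]$ they prove an upper bound of $O(n^{-1/3}\log^2 n)$ and a lower bound of $\Omega(n^{-1/2})$, and ask to close the gap. Theorem~\ref{thm:bounded} shows that $n^{-1/2}$ is the right order for $\Delta_n^{GT}$. Both papers also consider deviations with several bids, which we do not treat. As far as we know, the rates in Theorems~\ref{thm:bounded} and~\ref{thm:average} are new. For finite supports, the order $n^{-1/2}$ can also be extracted from the estimates of~\cite{LSZ}, and our contribution there is the proof.

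\vspace{2mm}
\noindent
{\bf Additional Related Work.}
The monopolistic price appears as a revenue benchmark in Goldberg et al.~\cite{Goldberg}. Charging each winner her threshold bid is the standard way to make a monotone allocation rule truthful~\cite{Myerson,Goldberg}. Segal~\cite{Segal} and Baliga and Vohra~\cite{BV} show that prices inferred from the other bids approach the monopoly profit in large markets. In learning theory, Mukherjee, Niyogi, Poggio and Rifkin~\cite{MNPR} derive leave-one-out stability of empirical risk minimization from its consistency. Our Lemma~\ref{lem:gain} is in the same spirit as these results. Lemma~\ref{lem:threshold} is close to the formula for split bids in~\cite[Theorem~4]{LSZ} and to the necessary condition in~\cite[Lemma~1]{Yao}. We prove both lemmas from the definitions.

\paragraph{Structure of this paper.}
Section~\ref{sec:model} defines the model, states the results and proves the main theorem. Section~\ref{sec:general}, which the main theorem does not need, treats general distributions. Section~\ref{sec:discussion} concludes, and Appendix~\ref{ap:local} proves a tail estimate used only for Theorem~\ref{thm:average}.

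\section{The Monopolistic Auction}\label{sec:model}

We follow the model of~\cite{LSZ}. For a vector $\bm b$ of positive bids, let $\num(\bm b,x)$ be the number of bids that are at least $x$. The price $x$ \emph{earns} $x\cdot\num(\bm b,x)$. The monopolistic revenue is
\[
R(\bm b)\equiv\max_{x>0}\ x\cdot\num(\bm b,x),
\]
and the monopolistic price $p^M(\bm b)$ is the smallest maximizer. (For sorted bids, this is $b_k$ for the largest $k$ that maximizes $k\cdot b_k$.) The bids that are at least $p^M(\bm b)$ \emph{win}, and each of them pays $p^M(\bm b)$.

There are $n\ge2$ users, with values $\bm v=(v_1,\dots,v_n)$ drawn i.i.d.\ from a distribution $F$ on $\R_{>0}$. The strategic price against a vector $\bm w$ of $n-1$ bids, and the discount ratio of user $i$, are
\begin{align*}
p^S(\bm w)&\equiv\inf\{b \mid p^M(b,\bm w)\le b\},\\
\delta_i(v_i,\bm v_{-i})&\equiv
\begin{cases}
1-\dfrac{p^S(\bm v_{-i})}{p^M(\bm v)} & \text{if } v_i\ge p^S(\bm v_{-i}),\\[2mm]
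0&\text{otherwise.}
\end{cases}
\end{align*}
We abbreviate the latter to $\delta_i$. Let $\delta_{max}\equiv\max_i\delta_i$ and, for bounded $F$, let $\delta^{GT}\equiv\sup_{b\in\mathrm{Support}(F)}\delta_1(b,\bm v_{-1})$. The three measures of the incentive to shade are
\[
\Delta_n^{average}\equiv\E[\delta_1],\qquad
\Delta_n^{max}\equiv\E[\delta_{max}],\qquad
\Delta_n^{GT}\equiv\E[\delta^{GT}].
\]
The last two are at least as large as the first. The following example is adapted from~\cite[Example~3]{LSZ}.

\begin{example}\label{ex:tight}
Let $F$ be uniform on $\{1,2\}$, and suppose that exactly $\lfloor n/2\rfloor+1$ users have value $2$. The price is $2$, but any one of these users can bid $1$ and win at price $1$. More than half of the users then have a discount of at least $1/2$. This event has probability $\Theta(1/\sqrt n)$, so all three measures are $\Omega(1/\sqrt n)$.
\end{example}

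Thus the order $1/\sqrt n$ cannot be improved in any of the results below. The first result contains the main theorem of~\cite{LSZ} (Theorem~1 there) and its companion for $\Delta_n^{GT}$ (Theorem~2 there).

\begin{theorem}\label{thm:finite}
Let $F$ be supported on $m$ points of an interval $[\ell,h]\subset\R_{>0}$, each with probability at least $\alpha>0$. Then $\Delta_n^{max}$ and $\Delta_n^{GT}$ are at most $\frac{3mh}{\alpha\ell\sqrt n}$. In particular, for every $F$ with finite support,
\[
\lim_{n\to\infty}\Delta_n^{max}=\lim_{n\to\infty}\Delta_n^{GT}=0.
\]
\end{theorem}

\noindent
The next two results are proved in Section~\ref{sec:general}. Write $q(x)\equiv\Pr(v_1\ge x)$.

\begin{theorem}\label{thm:bounded}
Let $F$ be a bounded distribution on $\R_{>0}$, let $h$ be the largest point of its support, and let $\rho\equiv\sup_{x>0}x\,q(x)>0$. Then
\[
\Delta_n^{max}\le\frac{8(h/\rho)^2}{\sqrt n}
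\qquad\text{and}\qquad
\Delta_n^{GT}\le\frac{6(h/\rho)}{\sqrt n}.
\]
\end{theorem}

\begin{theorem}\label{thm:average}
For every distribution $F$ on $\R_{>0}$, $\Delta_n^{average}\le 10/\sqrt n$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{sec:proof}

We first show that the strategic price is a threshold.

\begin{lemma}\label{lem:threshold}
A bid $b$ wins against $\bm w$ if and only if $b\ge p^S(\bm w)$, and
\[
p^S(\bm w)=\min\{x>0\mid x\cdot(\num(\bm w,x)+1)\ge R(\bm w)\}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the minimum on the right. It exists because the set contains $p^M(\bm w)$, is bounded below by $R(\bm w)/n$, and is closed under decreasing limits, as $\num(\bm w,\cdot)$ is non-increasing.

On $(b,\bm w)$, a price $x\le b$ earns $x\cdot(\num(\bm w,x)+1)$, and a price above $b$ earns at most $R(\bm w)$. If $b\ge s$, then $s$ earns at least as much as any price above $b$. Ties go to the lower price, so $b$ wins. Conversely, if $b$ wins, then the monopolistic price $x\le b$ earns $R(b,\bm w)\ge R(\bm w)$, so $s\le x\le b$. Hence the winning bids form the interval $[s,\infty)$.
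\end{proof}

From now on write $R=R(\bm v)$, $p=p^M(\bm v)$, $s_i=p^S(\bm v_{-i})$ and $N(x)=\num(\bm v,x)$. The price $p$ belongs to the set in Lemma~\ref{lem:threshold} for $\bm w=\bm v_{-i}$, so $s_i\le p$ and $0\le\delta_i\le1$ for every $i$. Define the total savings and the sampling error by
\[
G\equiv p\sum_i\delta_i=\sum_i(p-s_i)\ind[v_i\ge s_i],
\qquad
D\equiv\sup_{x>0}|N(x)-nq(x)|.
\]

\begin{lemma}\label{lem:gain}
If all values are at most $h$, then $\E[G]\le h\,(\E[D]+2)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:threshold}, the users with $v_i\ge s_i$ are exactly the winners, so $G=R-\sum_i s_i\ind[v_i\ge s_i]$. Since $s_i$ is independent of $v_i$ and the users are symmetric,
\[
\E[G]=\E[R-n\,s_1q(s_1)].
\]
It remains to note that, for every $\bm v$,
\[
R-h\ \le\ R(\bm v_{-1})\ \le\ s_1(N(s_1)+1)\ \le\ n\,s_1q(s_1)+h(D+1).
\]
The first step holds because deleting a bid costs at most $h$, the second follows from Lemma~\ref{lem:threshold}, and the third uses $s_1\le p\le h$.
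\end{proof}

We now prove the theorem. The supremum defining $D$ is attained at one of the $m$ support points, and each $N(x)$ is binomial with mean $nq(x)$ and variance at most $n/4$. Therefore $\E[D]\le m\sqrt n/2$.

The number of users with a given value in the support is a difference of two values of $N$, so it is at least $\alpha n-2D$. Users with equal values have equal discount ratios, so at least $\alpha n-2D$ users attain $\delta_{max}$. Using $\delta_{max}\le1$ and $p\ge\ell$, we get
\[
\alpha n\,\delta_{max}\le\sum_i\delta_i+2D\le\frac G\ell+2D.
\]
Taking expectations and applying Lemma~\ref{lem:gain},
\[
\alpha n\,\Delta_n^{max}\le\frac h\ell\,(3\E[D]+2)\le\frac{3mh\sqrt n}{\ell}.
\]
Finally, given $\bm v_{-1}$, the value $v_1$ attains $\delta^{GT}$ with probability at least $\alpha$. Hence $\alpha n\,\Delta_n^{GT}\le n\E[\delta_1]\le\E[G]/\ell$, which obeys the same bound. \qed

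\section{Beyond Finite Supports}\label{sec:general}

We use one outside result, the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant~\cite{DKW,Massart}. It states that, for $n$ i.i.d.\ samples from any distribution on $\R$, $\Pr(D>t)\le2e^{-2t^2/n}$ for all $t>0$. Integrating over $t$ gives
\begin{equation}\label{eq:dkw}
\E[D]\le\sqrt{\pi n/2}.
\end{equation}
In particular, $\E[D]+1\le2\sqrt n$ for $n\ge2$.

\subsection{Proof of Theorem~\ref{thm:bounded}}

Values may now all be distinct, but many users still share the largest discount. The first half of the next proof recovers Property~3 of~\cite{LSZ} for the highest user.

\begin{lemma}\label{lem:share}
If all values are at most $h$, then at least $R/(2h)$ users attain $\delta_{max}$.
\end{lemma}

\begin{proof}
Order the users so that $v_1\ge\dots\ge v_n$, and let $i$ be a winner. The functions $\num(\bm v_{-1},\cdot)$ and $\num(\bm v_{-i},\cdot)$ agree on $(0,v_i]$, and this interval contains $s_1$ and $s_i$. Moreover, $R(\bm v_{-1})\le R(\bm v_{-i})$. Lemma~\ref{lem:threshold} thus gives $s_1\le s_i$, with equality if these two revenues are equal. In particular, user~$1$ attains $\delta_{max}$.

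Now let $i\le R/h$. Since $R\le hN(p)$, user $i$ is a winner. On $\bm v_{-i}$, a price above $v_i$ earns at most $h(i-1)\le R-h\le R(\bm v_{-1})$, and any other price earns the same as on $\bm v_{-1}$. The two revenues are therefore equal, and $\delta_i=\delta_{max}$. This accounts for $\max\{1,\lfloor R/h\rfloor\}\ge R/(2h)$ users.
\end{proof}

For $x\le h$ we have $R\ge xN(x)\ge nxq(x)-hD$, so
\begin{equation}\label{eq:Rlower}
R\ge n\rho-hD.
\end{equation}

\noindent
{\bf The bound on $\Delta_n^{max}$.}
Lemma~\ref{lem:share} and $p\ge R/n$ give $R^2\delta_{max}\le2hnG$. By Eq.~\eqref{eq:Rlower}, $(n\rho)^2\le R^2+2n\rho(n\rho-R)\le R^2+2n\rho hD$. Multiplying by $\delta_{max}\le1$ and using $\rho\le h$,
\[
(n\rho)^2\delta_{max}\le2hnG+2h^2nD.
\]
By Lemma~\ref{lem:gain}, the right side has expectation at most $4h^2n(\E[D]+1)\le8h^2n\sqrt n$, as required.

\vspace{2mm}
\noindent
{\bf The bound on $\Delta_n^{GT}$.}
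Let $P=p^M(h,\bm v_{-1})$. Lowering the first bid from $h$ to $b$ does not change what the prices up to $b$ earn, and does not increase what the other prices earn. So if $b\ge P$, the monopolistic price remains $P$. If $b<P$ and $b$ wins, the price is below $P$. It follows that $\delta^{GT}=1-s_1/P$, and that user~$1$ contributes $P\delta^{GT}$ to $G$ whenever $v_1\ge P$. Since $P$ and $\delta^{GT}$ depend only on $\bm v_{-1}$,
\[
\E[nPq(P)\,\delta^{GT}]\le\E[G].
\]
By Eq.~\eqref{eq:Rlower},
\[
n\rho-hD\le R\le R(h,\bm v_{-1})\le P(N(P)+1)\le nPq(P)+h(D+1).
\]
Hence $n\rho\,\delta^{GT}\le nPq(P)\,\delta^{GT}+h(2D+1)$. Taking expectations and applying Lemma~\ref{lem:gain} gives $n\rho\,\Delta_n^{GT}\le3h(\E[D]+1)\le6h\sqrt n$. \qed

\subsection{Proof of Theorem~\ref{thm:average}}

For unbounded distributions the expected revenue may be infinite, so we repeat the argument of Lemma~\ref{lem:gain} with numbers of winners in place of prices. Let
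\[
k=N(p),\qquad j_i=\num(\bm v_{-i},s_i)+1,\qquad g(x)=1+\ln(n/x).
\]
Since $s_i\le p$, we have $1\le k\le j_i\le n$. On $[1,n]$, the function $g$ is positive and $xg(x)$ is increasing.

For a winner $i$, Lemma~\ref{lem:threshold} gives $s_ij_i\ge R(\bm v_{-i})\ge p(k-1)$. Therefore
\[
\delta_i\le\frac1{j_i}+1-\frac k{j_i}\le\frac1k+\ln\frac{j_i}k=\frac1k+g(k)-g(j_i).
\]
Sum this over the $k$ winners, who are the users with $v_i\ge s_i$. Since $(s_i,j_i)$ is independent of $v_i$, and $kg(k)\le j_1g(j_1)$,
\begin{equation}\label{eq:avg}
n\Delta_n^{average}\le1+\E[kg(k)-nq(s_1)g(j_1)]\le1+\E[Xg(j_1)],
\end{equation}
where $X=j_1-nq(s_1)$.

For $0<t\le1$, define the sampling error in the upper tail by
\[
D_t\equiv\sup\{|N(x)-nq(x)| \mid x>0,\ q(x)\le t\}.
\]
If $X>0$, then $q(s_1)<j_1/n$, so $X\le D_t+1$ for all $t\in[j_1/n,1]$. Since $g(j_1)=1+\int_{j_1/n}^1dt/t$, we obtain
\[
Xg(j_1)\le(D_1+1)+\int_{1/n}^1(D_t+1)\,\frac{dt}t,
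\]
and this is trivially true if $X\le0$. Claim~\ref{cl:local} in Appendix~\ref{ap:local} implies that $\E[D_t+1]\le c\sqrt{nt}$ for $t\ge1/n$, where $c=2+\sqrt{\pi/2}<10/3$. By Eq.~\eqref{eq:avg},
\[
n\Delta_n^{average}\le1+c\sqrt n+2c(\sqrt n-1)\le10\sqrt n. \tag*{\qed}
\]

\section{Discussion}\label{sec:discussion}

Example~\ref{ex:tight} shows that the total savings $G$ can be of order $n$ on a particular realization. Earlier proofs identify such realizations and estimate their probability. Lemma~\ref{lem:gain} shows that they are rare without describing them: if they were common, the strategic prices would collect too little revenue for prices that are nearly optimal and independent of the values they are offered to. This is why the shape of $F$, including ties among its optimal prices, plays no role.

Boundedness cannot simply be dropped from Theorem~\ref{thm:bounded}. Yao~\cite{Yao} shows that $\Delta_n^{max}$ stays away from zero for $F(x)=1-1/x$ on $[1,\infty)$.

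\subsection{Future Work}

Our bounds concern a single deviating bid. It would be interesting to extend the revenue comparison to split bids and to the coalitions studied in~\cite{Deng}. We also have not tried to determine the best dependence on $h/\rho$ in Theorem~\ref{thm:bounded}.

\appendix

\section{The Sampling Error in the Upper Tail}\label{ap:local}

\begin{mclaim}\label{cl:local}
For every $F$ and every $0<t\le1$, $\E[D_t]\le(1+\sqrt{\pi/2})\sqrt{nt}$.
\end{mclaim}

\begin{proof}
The set $A=\{x>0\mid q(x)\le t\}$ is an interval unbounded to the right, and its probability is $\tau=\sup_{x\in A}q(x)\le t$. If $\tau=0$, then $D_t=0$ almost surely. Otherwise, let $L$ be the number of values in $A$, a binomial variable with parameters $n$ and $\tau$. For $x\in A$,
\[
|N(x)-nq(x)|\le\Big|N(x)-L\,\frac{q(x)}\tau\Big|+|L-n\tau|.
\]
Given $L$, the values in $A$ are i.i.d.\ with tail function $q(x)/\tau$. By Eq.~\eqref{eq:dkw} and Jensen's inequality, the supremum of the first term over $x\in A$ has expectation at most $\E[\sqrt{\pi L/2}]\le\sqrt{\pi n\tau/2}$. The second term has expectation at most the standard deviation of $L$, which is at most $\sqrt{n\tau}$.
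\end{proof}

\end{document}
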